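# The worst-case fraction of total correlation that canonical variates can recover from $m\ge3$ normal vectors is exactly $1/m$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two jointly normal random vectors, the mutual informations of the canonical pairs add up to the mutual information of the vectors. We determine how much of this property survives for $m\ge3$ jointly normal vectors of a common dimension, when the variates within each set must be uncorrelated. The variates obtained by successively maximizing the Kullback–Leibler index always recover at least $1/m$ of the total correlation. No system of variates, however chosen, can guarantee a larger fraction over all dimensions and covariance matrices. The robust power divergence method of Iaci and Sriram guarantees $1/\{(1+\alpha)m\}$, and their alpha divergence method with $0<\alpha<1$ guarantees $(1-\alpha)/m$. We also find the asymptotically sharp share of the first variates. Finally, we construct examples in which these methods report a single relationship while discarding a fraction of the total correlation arbitrarily close to $1-1/m$. All results concern population quantities.

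*AMS subject classifications:* 62H20, 62B10, 15A45

*Keywords:* Canonical analysis of several sets; Density power divergence; Dimension reduction; Generalized variance; Total correlation

## 1. Introduction

The Canonical Correlation Analysis (CCA) of Hotelling [7] splits two jointly normal vectors into mutually independent pairs. The pairs therefore account for all of the dependence: the mutual information of the vectors is $-\frac12\sum_i\log(1-\rho_i^2)$, where the $\rho_i$ are the canonical correlations [5]. Moreover, the first $r$ pairs give the most informative $r$-dimensional projections [15]. These facts justify reading a canonical analysis one pair at a time and stopping when no correlation remains.

Several extensions to $m\ge3$ sets are in use. Steel [14] minimized the generalized variance of one variate from each set, Horst [6] maximized the sum of the correlations, and Kettenring [10] compared five criteria and constructed later variates under uncorrelatedness constraints. The connection between generalized variance and the information shared by several normal vectors is used by Bach and Jordan [2], and in Gaussian independent vector analysis [1]. Rupnik et al. [13] gave hardness results and approximation bounds for maximizing the sum of the correlations.

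Divergence based methods began with the Kullback–Leibler (KL) index of Yin [18], which Iaci et al. [9] developed for multiple sets and coefficient matrices. Iaci and Sriram [8] introduced two families of indices, Power Divergence Canonical Analysis (PDCA) and Alpha Divergence Canonical Analysis (ADCA). They extract one variate per set at each step and stop when the index vanishes, with the aim of summarizing the whole association. They showed that PDCA reduces to CCA for two normal sets. For more sets an exact decomposition cannot be expected, and we are not aware of a previous bound on how much such a summary can miss.

In this article, we find that bound for normal vectors, with association measured by total correlation. The best possible guarantee drops from $1$ when $m=2$ to exactly $1/m$ when $m\ge3$. The sequential KL method attains it. Thus no other index, and no joint optimization of all the variates, improves on that method in the worst case.

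A small example shows what can go wrong. Let $W_1,W_2,W_3$ be independent standard normal variables, and let the $k$th set be $(U_k,W_k)$, where, up to small errors,

$$U_1=(W_2-W_3)/\sqrt2,\qquad U_2=(W_3-W_1)/\sqrt2,\qquad U_3=(W_1-W_2)/\sqrt2 .$$

There are three nearly exact linear relations among the sets. For a suitable error distribution, PDCA first finds $U_1+U_2+U_3\approx0$. What remains is $(W_1,W_2,W_3)$, which has independent coordinates. The procedure stops, and two of the three relations are lost.

Section 2 defines the recovered association and states the guarantee and its optimality. Section 3 treats the first variates and the stopping rule. Section 4 gives examples with weak dependence and for criteria based on correlations, and Section 5 contains concluding remarks. The theorems are proved in the Appendix.

## 2. Methodology

### 2.1. Density divergences and recovered association

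Let $X^{(1)},\dots,X^{(m)}$ be jointly normal and centered, with dimensions $p_1,\dots,p_m$ and a nonsingular covariance matrix $\Sigma$. Put $p^*=\min_kp_k$. Unless stated otherwise, each set has been whitened, so the diagonal blocks of $\Sigma$ are identity matrices. For a positive definite matrix $K$, write $L(K)=-\frac12\log\det K$. The KL divergence between the joint law and the product of the laws of the sets is the *total correlation* [17],

$$T=L(\Sigma).$$

A *tuple* $a=(a^{(1)},\dots,a^{(m)})$ consists of coefficient vectors whose variates $a^{(k)T}X^{(k)}$ have unit variance. Let $A$ be the block diagonal matrix with these $m$ vectors as its blocks. The variates have correlation matrix $R(a)=A^T\Sigma A$. If $f$ is their joint density and $g$ is the product of their marginal densities, the PDCA and ADCA indices of [8] are

$$\mathcal R_\alpha(a)=\int\Big\{g^{1+\alpha}-\Big(1+\frac1\alpha\Big)g^\alpha f+\frac1\alpha f^{1+\alpha}\Big\},\qquad \mathcal A_\alpha(a)=\frac{1-\int g^\alpha f^{1-\alpha}}{\alpha(1-\alpha)} .$$

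The first is the density power divergence of Basu et al. [3]. At $\alpha=0$ it is defined to be the KL index $\mathcal R_0(a)=L(R(a))$, whose maximization is Steel's criterion. We consider $\alpha\ge0$ for PDCA and $0<\alpha<1$ for ADCA.

A *system* is a sequence of tuples $a_1,\dots,a_r$, $r\le p^*$, such that the $r$ variates from any one set are uncorrelated. It is *complete* if $p_1=\dots=p_m=r$. The sequential methods of [8] choose $a_i$ to maximize the index, subject to $a_1,\dots,a_i$ being a system. Ties may be broken arbitrarily.

For subspaces $E_k\subseteq\mathbb R^{p_k}$, let $T(E)$ be the total correlation of the projections of the $X^{(k)}$ on the $E_k$. We compare three quantities:

$$S_r=\sum_{i=1}^r\mathcal R_0(a_i),\qquad T_r=T\big(\operatorname{span}\{a_1^{(k)},\dots,a_r^{(k)}\},\ k\le m\big),\qquad M_r=\max_{\dim E_k=r}T(E).$$

Here $S_r$ is the association *recovered* within the individual tuples, and $T_r$ is the association *retained* by all their variates jointly. The benchmark $M_r$ is the best value attainable with coefficient matrices of $r$ columns.

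The difference $T_r-S_r$ is the total correlation between the $r$ tuples of variates. Hence

$$S_r\le T_r\le M_r\le T,$$

and $T_r=M_r=T$ for a complete system. When $m=2$, CCA gives $S_r=M_r$ for every $r$.

### 2.2. The indices under normality

For $0<t<1$ and a positive definite $R$, put $R_t=(1-t)I+tR$. If $f$ and $g$ are the $N(0,R)$ and $N(0,I)$ densities, Gaussian integration gives

$$G_t(R):=-\log\int g^tf^{1-t}=tL(R)-L(R_t)\ge0. \tag{1}$$

Thus ADCA maximizes $G_\alpha(R(a))$. Similarly, for $\alpha>0$ and $t=\alpha/(1+\alpha)$,

$$\mathcal R_\alpha(a)=\frac{F_\alpha(R(a))}{\alpha(2\pi)^{m\alpha/2}(1+\alpha)^{m/2}},\qquad F_\alpha(R)=\alpha+e^{\alpha L(R)}-(1+\alpha)e^{L(R_t)}. \tag{2}$$

For $m=2$ this is equation (6) of [8] with unit variances. For $m\ge3$ the indices are no longer functions of $\det R$ alone.

### 2.3. A guarantee for the sequential methods

**Theorem 1** (Guarantee). *Let $m\ge2$ and $r\le p^*$. For every nonsingular normal distribution, the first $r$ PDCA tuples with $\alpha\ge0$ satisfy*

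$$S_r\ge\max\Big\{\frac{M_r}{(1+\alpha)m},\ \frac{M_r}{m}-\frac{\alpha r}{2}\Big\}.$$

*The first $r$ ADCA tuples with $0<\alpha<1$ satisfy*

$$S_r\ge\max\Big\{\frac{(1-\alpha)M_r}{m},\ \frac{M_r}{m}-\frac r2\log\frac1{1-\alpha}\Big\}.$$

The proof is given in Appendix A.1. No condition is placed on the dimensions or the eigenvalues. In particular, when all sets have dimension $p$, the KL method gives $S_p\ge T/m$. On the PDCA grid $\alpha\le1$ used in [8], robustness costs at most a factor of two in this guarantee.

### 2.4. Optimality of the guarantee

A sequential method may spoil later variates by an early choice, so one might expect joint optimization to have a better guarantee. It does not.

**Theorem 2** (Optimality). *Let $m\ge3$, $p\ge1$ and $\delta>0$. There is a nonsingular normal distribution of $m$ sets of dimension $p$, with $T>0$, for which every complete system satisfies*

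$$S_p\le\Big\{\frac{(p+m/2)^2}{mp(p+1)}+\delta\Big\}T .$$

*Consequently, with the infimum taken over all $p$ and all nonsingular $\Sigma$ with $T>0$,*

$$\inf_{p,\Sigma}\ \max_{\text{complete systems}}\ \frac{S_p}{T}=\frac1m\qquad(m\ge3).$$

The proof is given in Appendix A.2. In matrix terms, Theorems 1 and 2 give a reverse of Fischer's determinant inequality. There is always a complete system with

$$\det\Sigma\le\prod_{i=1}^p\det R(a_i)\le(\det\Sigma)^{1/m},$$

and for $m\ge3$ no larger exponent is valid in all dimensions.

The construction explains the jump between two and three sets. It uses the approximate relations $v^T(X^{(1)}+\dots+X^{(m)})\approx0$, with unwhitened sets whose covariance matrices are $Q_1,\dots,Q_m$. A system can display several of these relations only if their vectors $v$ are orthogonal with respect to every $Q_k$. For two sets the relations force $Q_1=Q_2$, so this is a single requirement. For three or more sets the $Q_k$ can be varied independently.

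## 3. Dimension reduction

### 3.1. The first variates

Often only the first tuple is interpreted. For two sets of dimension $p$ it carries at least $T/p$. The corresponding constant for $m$ sets is as follows.

**Theorem 3** (First variates). *For every nonsingular normal distribution, $m\ge2$ and $r\le p^*$,*

$$M_1\ge\frac{2}{mr}M_r .$$

*Conversely, for $m\ge3$, $p\ge1$ and $\delta>0$, there is a nonsingular normal distribution of $m$ sets of dimension $p$, with $T>0$, such that*

$$M_1\le\Big(\frac1d+\delta\Big)T,\qquad d=\Big\lfloor\frac{m(p-1)+3}{2}\Big\rfloor .$$

The proof is given in Appendix A.3. The worst-case share $M_1/T$ is therefore asymptotic to $2/(mp)$ as $p\to\infty$. It equals $2/(mp)$ when $m=3$ and $p$ is even.

It also follows that $p$ tuples chosen with no constraint at all can be guaranteed only $2/m$ of the total correlation as $p\to\infty$. The uncorrelatedness constraint accounts for the remaining factor of two in Theorem 2.

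### 3.2. The stopping rule

Suppose that all sets have dimension $p$. In population form, the procedure of [8, Section 3.1] retains $w$ tuples, where $w$ is the number of steps at which the maximized index is positive. All later tuples have independent variates. Hence $T_w\ge S_w=S_p$, and Theorem 1 bounds $T_w/T$ from below. The next result shows that the retained variates, even when used jointly, may keep no more than the fraction $1/m$.

**Theorem 4** (Stopping). *Let $m\ge3$ and $\delta>0$. Fix either PDCA with $\alpha\ge0$ or ADCA with $0<\alpha<1$. There is a nonsingular normal distribution of $m$ sets of dimension $m-1$ for which:*

1. *the first tuple is unique up to signs;*
2. *the index is identically zero at the second step, so that $w=1$;*
3. *$0<T_1\le(1/m+\delta)T$.*

The proof is given in Appendix A.4. For the KL method, the worst-case fraction retained at termination is therefore exactly $1/m$. The null hypothesis tested at the second step is true in this example, so the loss is not caused by a lack of power in the permutation test.

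## 4. Further examples

### 4.1. Weak dependence

The extremal covariance matrices in Theorems 2–4 are nearly singular. A loss of order $m$ also occurs arbitrarily close to independence.

**Proposition 1.** *For $m\ge3$ and $\delta>0$, there are a common dimension $p$ and a nonsingular $\Sigma$ with $0<\|\Sigma-I\|\le\delta$ such that every complete system satisfies*

$$S_p\le pM_1\le\Big(\frac4{m-1}+\delta\Big)T .$$

The proof, in Appendix A.5, shows that this is the typical behavior for weak random cross-covariances in high dimension.

### 4.2. Criteria based on correlations

A positive guarantee is not automatic. Take three sets $(U_k,W_k)$ of unit variance variables with

$$\operatorname{Cov}(U_k,U_l)=\tfrac12\ \ (k\ne l),\qquad \operatorname{Cov}(U_1,W_3)=-\operatorname{Cov}(U_2,W_3)=\sigma\in(0,\tfrac12),$$

and all other covariances zero. Then $\det\Sigma=(1-4\sigma^2)/2$. The variates $c_kU_k+s_kW_k$, with $c_k^2+s_k^2=1$, have correlations

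$$r_{12}=c_1c_2/2,\qquad r_{13}=c_1(c_3/2+\sigma s_3),\qquad r_{23}=c_2(c_3/2-\sigma s_3).$$

Therefore

$$\sum_{k<l}r_{kl}^2\le\tfrac14+\tfrac12c_3^2+2\sigma^2s_3^2\le\tfrac34,$$

and the value $3/4$ is attained only by $(U_1,U_2,U_3)$, up to signs. By the Cauchy–Schwarz inequality,

$$\sum_{k<l}r_{kl}\le\Big(3\sum_{k<l}r_{kl}^2\Big)^{1/2},\qquad \lambda_{\max}(R)\le1+\Big(\tfrac43\sum_{k<l}r_{kl}^2\Big)^{1/2},$$

where the second bound uses $\operatorname{tr}(R-I)=0$. Both are equalities at $(U_1,U_2,U_3)$.

Thus Kettenring's SSQCOR, SUMCOR and MAXVAR criteria, applied sequentially, all select the $U_k$ and then the $W_k$. They recover $S_2=\frac12\log2$, whereas $T\to\infty$ as $\sigma\uparrow1/2$. Their worst-case fraction is zero.

## 5. Discussion

For three or more normal sets of a common dimension, sequential KL canonical analysis has the best guarantee available to any system of variates, and that guarantee is $1/m$. The robust indices of [8] preserve it up to a factor depending only on $\alpha$. A vanishing index shows that the residual sets are independent of one another. It does not show that they are independent of the variates already extracted, and Theorem 4 shows that this omitted dependence can be most of the total.

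The negative results apply to every model that contains the normal distributions. The guarantees have been proved only under normality. We have not determined the exact worst case for PDCA and ADCA when $\alpha>0$, which lies between the bounds of Theorem 1 and $1/m$. The exact constant for covariance matrices near the identity also remains open.

## Appendix A

### A.1. The guarantee

The first lemma compares the indices through a multiple correlation coefficient.

**Lemma 1.** *Let $R$ and $R'$ be nonsingular correlation matrices of order $m$. Let $\rho$ be the multiple correlation, under $R'$, of one coordinate with the others, and put $x=-\frac12\log(1-\rho^2)$.*

*(i) If the PDCA index with $\alpha\ge0$ is at least as large at $R$ as at $R'$, then $L(R)\ge\max\{x/(1+\alpha),\ x-\alpha/2\}$.*

*(ii) If the same holds for the ADCA index with $0<\alpha<1$, then $L(R)\ge\max\{(1-\alpha)x,\ x+\frac12\log(1-\alpha)\}$.*

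**Proof.** By Hadamard's inequality, $L\ge0$ on correlation matrices. The Schur complement formula then gives $L(R')\ge x$, which proves (i) for $\alpha=0$.

Let $U\sim N(0,R')$, and let $U_k$ be the distinguished coordinate. Choose a unit vector $b$ so that $V=b^TU_{-k}$ has correlation $\rho$ with $U_k$, and write $\sigma^2=\operatorname{Var}V$. The covariance matrix of $(U_k,V)$ is

$$K=\begin{pmatrix}1&\rho\sigma\\ \rho\sigma&\sigma^2\end{pmatrix}.$$

The same linear map sends $N(0,I_m)$ to $N(0,I_2)$. By Hölder's inequality, marginalization cannot decrease $\int g^tf^{1-t}$, so $G_t(R')\ge G_t(K)$. Now $\det K=\sigma^2(1-\rho^2)$, and the weighted arithmetic–geometric mean inequality gives

$$\det K_t=1-t+t\sigma^2(1-t\rho^2)\ge\{\sigma^2(1-t\rho^2)\}^t .$$

Substitution in (1) yields

$$G_t(R')\ge tx+\frac t2\log(1-t\rho^2). \tag{3}$$

We will also use

$$1-t\rho^2\ge(1-\rho^2)^t=e^{-2tx},\qquad 1-t\rho^2\ge1-t. \tag{4}$$

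Part (ii) follows from (3), (4) and $\alpha L(R)\ge G_\alpha(R)\ge G_\alpha(R')$.

For (i), let $\alpha>0$ and $t=\alpha/(1+\alpha)$. By (1) and (2),

$$F_\alpha=\alpha+e^{\alpha L}-(1+\alpha)e^{tL-G_t}.$$

For fixed $G_t\ge0$, the derivative in $L$ is $\alpha(e^{\alpha L}-e^{tL-G_t})$, which is nonnegative when $L\ge0$. Using $L(R')\ge x$ and then (3), we obtain

$$F_\alpha(R')\ge\alpha+e^{\alpha x}-(1+\alpha)(1-t\rho^2)^{-t/2}.$$

Also $F_\alpha(R)\le e^{\alpha L(R)}-1$, because $L(R_t)\ge0$. Hence

$$e^{\alpha x}-e^{\alpha L(R)}\le(1+\alpha)\{(1-t\rho^2)^{-t/2}-1\}. \tag{5}$$

Since $(1+\alpha)t^2=\alpha-t$, the first bound in (4) shows that the right side of (5) is at most

$$(1+\alpha)(e^{t^2x}-1)\le e^{(\alpha-t)x}-1\le e^{\alpha x}-e^{tx}.$$

Thus $\alpha L(R)\ge tx$, that is, $L(R)\ge x/(1+\alpha)$.

By the second bound in (4), the right side of (5) is also at most

$$(1+\alpha)\{(1+\alpha)^{t/2}-1\}\le(1+\alpha)\alpha t/2=\alpha^2/2 .$$

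If $x\ge L(R)$, the left side is at least $\alpha\{x-L(R)\}$. Therefore $L(R)\ge x-\alpha/2$. □

For nonzero subspaces $H_k\subseteq\mathbb R^{p_k}$, let $x(H)$ be the maximum of $-\frac12\log(1-\rho^2)$, where $\rho$ ranges over the multiple correlations in all tuples with $b^{(k)}\in H_k$. The next lemma bounds the cost of deleting one direction from each set.

**Lemma 2.** *If $E_k'\subseteq E_k\subseteq H_k$ and $\dim E_k-\dim E'_k\le1$ for every $k$, then $0\le T(E)-T(E')\le m\,x(H)$.*

**Proof.** Replace the subspaces one at a time. Suppose that $E_k'\ne E_k$. Write the projection of $X^{(k)}$ on $E_k$ in orthonormal coordinates as $Y=(U,W)$, where $W$ corresponds to $E_k'$ and $U$ is scalar. Let $Z$ collect the current projections of the other sets, and put $K=\operatorname{Cov}(Y\mid Z)$.

The total correlation is $I(Y;Z)$ plus the total correlation of the other sets. Since $U$ and $W$ are independent, deleting $U$ decreases it by

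$$I(U;Z\mid W)=-\tfrac12\log\operatorname{Var}(U\mid W,Z)=\tfrac12\log(K^{-1})_{11}\le-\tfrac12\log\lambda_{\min}(K).$$

Let $b$ be a unit eigenvector for $\lambda_{\min}(K)$. The regression of $b^TY$ on $Z$ is a sum of one linear form from each of the other sets. Normalize these forms, using an arbitrary direction in $H_l$ if the $l$th form is zero. Together with $b^TY$, they give a tuple in $H$ with a multiple correlation satisfying $1-\rho^2\le\lambda_{\min}(K)$. Each of the $m$ replacements therefore costs at most $x(H)$. □

**Proof of Theorem 1.** Let $H_k^i$ be the orthogonal complement of $a_1^{(k)},\dots,a_{i-1}^{(k)}$, and put $x_i=x(H^i)$. Start with $r$-dimensional subspaces $E_k^1$ attaining $M_r$.

Given $E_k^i\subseteq H_k^i$ of dimension $r-i+1$, choose a subspace $E_k^{i+1}\subseteq E_k^i$ of dimension $r-i$ that is orthogonal to $a_i^{(k)}$. Then $E_k^{i+1}\subseteq H_k^{i+1}$. All the $E_k^{r+1}$ are zero, so Lemma 2 gives

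$$M_r\le m\sum_{i=1}^rx_i .$$

The tuple $a_i$ maximizes the index over $H^i$. Apply Lemma 1 with $R=R(a_i)$ and with $R'$ the correlation matrix of a tuple attaining $x_i$. Summing over $i$ proves all four bounds. □

This exchange argument is in the spirit of the analysis of greedy algorithms for an intersection of $m$ matroids [11].

### A.2. Optimality

In this subsection and in the converse part of Theorem 3, the sets are not whitened. Whitening changes neither the total correlation nor the possible systems of variates.

Let $\Gamma_0$ be a positive semidefinite matrix of order $mp$ with positive definite diagonal blocks. Let its kernel $N$ have orthonormal basis $z_1,\dots,z_d$. For weights $w_1\ge\dots\ge w_d>w_{d+1}=0$ and $0<\eta<1$, consider the covariance matrix

$$\Gamma_\eta=\Gamma_0+\sum_{j=1}^d\eta^{w_j}z_jz_j^T .$$

Put $\ell=\frac12\log(1/\eta)$. The diagonal blocks of $\Gamma_\eta$ have nonsingular limits, so as $\eta\to0$,

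$$T=\ell\sum_{j=1}^dw_j+O(1). \tag{6}$$

For a tuple $a$, let $\langle a\rangle$ be the column space of $A$. Put $V_j=\operatorname{span}(z_1,\dots,z_j)$ and $V_0=\{0\}$. Let $j(a)$ be the least $j$ for which $\langle a\rangle\cap V_j\ne\{0\}$, with $j(a)=d+1$ if there is none.

**Lemma 3.** *Along a sequence $\eta\to0$, let $a_\eta$ be tuples for $\Gamma_\eta$ that converge to $a$. If $\dim(\langle a\rangle\cap N)\le1$, then $\mathcal R_0(a_\eta)\le w_{j(a)}\ell+O(1)$.*

**Proof.** The matrices $R(a_\eta)$ converge to $A^T\Gamma_0A$, whose nullity is at most one. Thus all their eigenvalues except the smallest stay bounded away from zero.

Write $j=j(a)$, and let $P$ be the orthogonal projection on $V_{j-1}^\perp$. Then $\Gamma_\eta\succeq c\eta^{w_j}P$ for a constant $c>0$. Also $A_\eta^TPA_\eta\to A^TPA$, which is positive definite because $\langle a\rangle\cap V_{j-1}=\{0\}$. The smallest eigenvalue of $R(a_\eta)$ is therefore eventually at least $c'\eta^{w_j}$ for some $c'>0$. □

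We use a standard general position fact.

**Lemma 4.** *Consider a smooth family of linear subspaces of codimension $c$ in a finite-dimensional vector space, parametrized by a manifold of dimension less than $c$. The union of the subspaces has Lebesgue measure zero.*

**Proof.** The union is a smooth image of a vector bundle whose total dimension is less than that of the ambient space. □

**Proof of Theorem 2.**

*Step 1: the covariance matrix.* For symmetric $p\times p$ matrices $Q_1,\dots,Q_m$, define $\Gamma_0$ by its blocks

$$(\Gamma_0)_{kk}=Q_k,\qquad(\Gamma_0)_{kl}=\frac{Q_1+\dots+Q_m}{(m-1)(m-2)}-\frac{Q_k+Q_l}{m-2}\quad(k\ne l).$$

Every block row sums to zero. Hence $\Gamma_0$ annihilates $N=\{(v,\dots,v):v\in\mathbb R^p\}$.

When all $Q_k=I$, the off-diagonal blocks are $-I/(m-1)$, and $\Gamma_0$ acts as $m/(m-1)$ times the identity on $N^\perp$. By continuity, for all $(Q_1,\dots,Q_m)$ in an open neighborhood of $(I,\dots,I)$, the $Q_k$ are positive definite and $\Gamma_0$ is positive semidefinite with kernel exactly $N$.

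Take $z_j=m^{-1/2}(e_j,\dots,e_j)$ and $w_j=p+1-j$ for $j\le p$. By (6), $T=\ell\,p(p+1)/2+O(1)$.

*Step 2: choice of the $Q_k$.* Fix $s\le p$ and $j_1,\dots,j_s\in\{1,\dots,p\}$. The linearly independent families of lines $\mathbb Rv_i\subseteq\operatorname{span}(e_1,\dots,e_{j_i})$, $i\le s$, form a manifold of dimension $\sum_i(j_i-1)$, if there are any. For each such family, the equations

$$v_i^TQ_kv_{i'}=0\qquad(i<i',\ k\le m) \tag{7}$$

are $m\binom s2$ independent linear conditions on $(Q_1,\dots,Q_m)$. Indeed, in a basis extending the $v_i$, they prescribe distinct entries above the diagonals.

There are finitely many choices of $s,j_1,\dots,j_s$. By Lemma 4, we can choose the $Q_k$ in the neighborhood from Step 1 so that every linearly independent solution of (7) satisfies

$$\sum_{i=1}^s(j_i-1)\ge m\binom s2. \tag{8}$$

*Step 3: all complete systems.* Take any sequence $\eta\to0$ and any complete systems for $\Gamma_\eta$. Their coefficient vectors are bounded. Along a subsequence they converge to $a_1,\dots,a_p$, where $a_1^{(k)},\dots,a_p^{(k)}$ are orthonormal with respect to $Q_k$.

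For each $i$, the space $\langle a_i\rangle\cap N$ has dimension at most one. It is nonzero exactly when all $m$ vectors $a_i^{(k)}$ are multiples of a common vector $v_i$. Relabel so that this happens for $i=1,\dots,s$, and put $j_i=j(a_i)$.

Then $v_i\in\operatorname{span}(e_1,\dots,e_{j_i})$ and (7) holds. The $v_i$ are linearly independent, because they are nonzero and orthogonal with respect to $Q_1$. Lemma 3 and (8) give, along the subsequence,

$$\limsup\frac{S_p}{\ell}\le\sum_{i=1}^s\{p-(j_i-1)\}\le sp-\frac{ms(s-1)}2\le\frac{(p+m/2)^2}{2m}.$$

The sequence and the systems were arbitrary. Dividing by $p(p+1)/2$ therefore proves the asserted bound, uniformly over complete systems, for all sufficiently small $\eta$. Letting $p\to\infty$ and using Theorem 1 with $\alpha=0$ identifies the infimum. □

### A.3. The first variates

**Proof of Theorem 3.** For the lower bound, restrict the whitened sets to subspaces attaining $M_r$. We may then assume that every set has dimension $r$ and that $T=M_r$. Put

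$$K_k=\operatorname{Cov}(X^{(k)}\mid X^{(l)},\,l<k),\qquad K_k'=\operatorname{Cov}(X^{(k)}\mid X^{(l)},\,l>k).$$

Since $\prod_k\det K_k=\prod_k\det K_k'=e^{-2T}$, some $k$ satisfies $\det K_k\det K_k'\le e^{-4T/m}$. Let $\mu_j$ and $\mu_j'$ be the eigenvalues of these two matrices in increasing order. For some $j$,

$$\mu_j\mu'_{r+1-j}\le e^{-4T/(mr)}.$$

The span of the first $j$ eigenvectors of $K_k$ and the span of the first $r+1-j$ eigenvectors of $K'_k$ contain a common unit vector. Take it as $a^{(k)}$, and put $U_k=a^{(k)T}X^{(k)}$.

For $l<k$, choose $a^{(l)}$ along the coefficient of $X^{(l)}$ in the regression of $U_k$ on the earlier sets. For $l>k$, use the regression on the later sets. If a coefficient vanishes, choose the direction arbitrarily. Let $U_-$ and $U_+$ be the resulting groups of variates. Then

$$\operatorname{Var}(U_k\mid U_-)\le\mu_j,\qquad\operatorname{Var}(U_k\mid U_+)\le\mu'_{r+1-j}.$$

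Conditioning decreases normal covariance matrices, so

$$\begin{aligned}\det R(a)&=\det\operatorname{Cov}(U_-)\,\operatorname{Var}(U_k\mid U_-)\,\det\operatorname{Cov}(U_+\mid U_k,U_-)\\&\le\det\operatorname{Cov}(U_-)\,\operatorname{Var}(U_k\mid U_-)\,\det\operatorname{Cov}(U_+)\,\operatorname{Var}(U_k\mid U_+)\\&\le\mu_j\mu'_{r+1-j}.\end{aligned}$$

The last step uses Hadamard's inequality. Hence $\mathcal R_0(a)\ge2T/(mr)$.

For the converse, put $n=mp-d$. Then $2n\ge mp+m-3$, and in particular $n\ge p$. Consider $n\times mp$ matrices $B=(B_1,\dots,B_m)$.

For $m$ unit vectors $a^{(k)}$ and a two-dimensional subspace $\mathcal P\subseteq\mathbb R^m$, the requirement $BA\mathcal P=\{0\}$ imposes $2n$ independent linear conditions on $B$. The pairs $(a,\mathcal P)$ form a manifold of dimension

$$m(p-1)+2(m-2)=mp+m-4<2n.$$

By Lemma 4, almost every $B$ satisfies $\dim(\langle a\rangle\cap\ker B)\le1$ for all $a$. Choose such a $B$ of rank $n$, with every $B_k$ of rank $p$.

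Take $\Gamma_0=B^TB$ and $w_1=\dots=w_d=1$. Then $T=d\ell+O(1)$ by (6). Lemma 3, applied to convergent subsequences of maximizing tuples, gives $\limsup M_1/\ell\le1$. □

### A.4. The stopping rule

**Proof of Theorem 4.**

*Step 1: the distribution.* Let $W_1,\dots,W_m$ be independent standard normal vectors in $\mathbb R^{m-2}$. For each $l$, let $s_{lk}$, $k\ne l$, be the $m-1$ vertices of a regular simplex centered at zero, with $|s_{lk}|^2=1/(m-1)$. The only linear relation among these vertices, up to scale, is that their sum is zero.

Define a matrix $B$ by $(BW)_k=\sum_{l\ne k}s_{lk}^TW_l$. With $\Pi=\mathbf 1\mathbf 1^T/m$, we have

$$BB^T=\frac m{m-1}(I-\Pi).$$

For $0<\gamma\le1/8$, let $\xi$ be a centered normal vector independent of $W$, with covariance matrix $\gamma\Pi+\gamma'(I-\Pi)$, where $\gamma'=(m-\gamma)/(m-1)$. For $0<\eta<1$, put

$$U=\sqrt{1-\eta}\,BW+\sqrt\eta\,\xi,\qquad X^{(k)}=(U_k,W_k).$$

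These sets are whitened, and $\det\Sigma=\eta^m\gamma\gamma'^{\,m-1}$.

Let $u$ be the tuple with variates $U_1,\dots,U_m$. The matrix $R(u)$ has eigenvalue $\eta\gamma$ along $\mathbf 1$, and eigenvalue $\lambda=(m-\eta\gamma)/(m-1)$ on $\mathbf 1^\perp$. For fixed $\gamma$, it follows that

$$T=m\ell+O(1),\qquad \mathcal R_0(u)=\ell+O(1).$$

Once $u$ is removed, only the independent vectors $W_k$ remain. It therefore suffices to find $\gamma$ such that $u$ is the unique maximizer, up to signs, for all small $\eta$.

Changing signs if necessary, write any tuple as $a^{(k)}=(\sqrt{1-|h_k|^2},h_k)$. Put $\Delta=m^{-1}\sum_k|h_k|^2\in[0,1]$.

*Step 2: the smallest eigenvalue.* In the coordinates $(U,W)$, the vector $z=(m^{-1/2}\mathbf 1,0)$ is an eigenvector of $\Sigma$ with eigenvalue $\eta\gamma$. If $y=(c,y')$ is orthogonal to $z$, then $c\perp\mathbf 1$, and

$$y^T\Sigma y=\eta\gamma'|c|^2+|y'+\sqrt{1-\eta}\,B^Tc|^2\ge\frac\eta4|y|^2.$$

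Here we used $\gamma'\ge1$ and $\|B\|^2\le3/2$. Hence $\Sigma\succeq\eta\gamma I+(\eta/8)(I-zz^T)$. Since $|A^Tz|^2=1-\Delta$,

$$\lambda_{\min}(R(a))\ge\eta\gamma\Big(1+\frac\Delta{8\gamma}\Big). \tag{9}$$

*Step 3: the other eigenvalues.* At $\eta=0$, the kernel of $\Sigma$ is $\{(c,-B^Tc):c\in\mathbb R^m\}$. The component of such a vector in set $l$ is $(c_l,-\sum_{k\ne l}c_ks_{lk})$. It vanishes exactly when $c$ is a multiple of $\mathbf 1-e_l$.

Suppose that $\langle a\rangle$ contained a two-dimensional subspace of this kernel. On the corresponding plane of vectors $c$, each component map would have rank at most one. The plane would then contain every $\mathbf 1-e_l$. This is impossible, since these vectors span $\mathbb R^m$ and $m\ge3$.

By compactness, the second smallest eigenvalue of $R(a)$ is bounded away from zero, uniformly in $a$, in $\gamma$ and in all sufficiently small $\eta$. Let $J(a)$ be the product of the $m-1$ largest eigenvalues. Then $\log J(a)$ is uniformly bounded. So is $L(R(a)_t)$, for each fixed $t\in(0,1)$.

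The smallest eigenvalue of $R(u)$ is separated from the others by at least $7/8$. Both functions are therefore smooth in $h$ on a fixed neighborhood of zero, with uniformly bounded second derivatives. The first-order variation of $R(a)$ at $h=0$ has zero diagonal and entries

$$\dot R_{kl}=\sqrt{1-\eta}\,(s_{lk}^Th_l+s_{kl}^Th_k),\qquad k\ne l.$$

Thus $\operatorname{tr}\dot R=\operatorname{tr}(\Pi\dot R)=0$. The first-order variations of the two functions are $\lambda^{-1}\operatorname{tr}\{(I-\Pi)\dot R\}$ and $-\frac t2\operatorname{tr}\{R(u)_t^{-1}\dot R\}$. Both vanish, since $R(u)_t^{-1}$ is a linear combination of $I$ and $\Pi$.

Using Taylor's theorem near $h=0$, and boundedness elsewhere, we obtain

$$|\log J(a)-\log J(u)|+|L(R(a)_t)-L(R(u)_t)|\le C\Delta \tag{10}$$

for all $a$. The constant $C$ does not depend on $\gamma$ or on small $\eta$.

*Step 4: the maximizer.* By (9), (10) and the concavity of the logarithm,

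$$L(R(u))-L(R(a))\ge\kappa\Delta,\qquad \kappa=\frac12\log\Big(1+\frac1{8\gamma}\Big)-C.$$

Choosing $\gamma$ small makes $\kappa$ as large as we wish. This settles PDCA with $\alpha=0$.

For ADCA, (1) and (10) with $t=\alpha$ give

$$G_\alpha(R(u))-G_\alpha(R(a))\ge(\alpha\kappa-C)\Delta.$$

For PDCA with $\alpha>0$, take $t=\alpha/(1+\alpha)$. Since $L\ge0$ and $L(R_t)$ is bounded, (2) and (10) give

$$F_\alpha(R(u))-F_\alpha(R(a))\ge(\alpha\kappa-C')\Delta,$$

where $C'$ does not depend on $\gamma$ or on small $\eta$. In each case a sufficiently small fixed $\gamma$ makes $u$ the unique maximizer. Letting $\eta\to0$ completes the proof. □

### A.5. Weak dependence

**Proof of Proposition 1.** Let $C_{kl}$, $k<l$, be independent $p\times p$ matrices with independent standard normal entries. Complete them to a symmetric block matrix $C$ with zero diagonal blocks. For a fixed realization and $\Sigma=I+\epsilon C$, expansion of the logarithm gives

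$$\lim_{\epsilon\to0}\frac{M_1}{T}=\frac{\max_a\sum_{k<l}(a^{(k)T}C_{kl}a^{(l)})^2}{\sum_{k<l}\|C_{kl}\|_F^2}. \tag{11}$$

We adapt the usual Gaussian comparison bound for the norm of a random matrix [16, Section 7.3]. Fix a unit vector $\omega=(\omega_{kl})_{k<l}$, extend it symmetrically, and put $\tau_k^2=\sum_{l\ne k}\omega_{kl}^2$. Then $\sum_k\tau_k^2=2$. With independent standard normal vectors $g_k\in\mathbb R^p$, define

$$Z_a=\sum_{k<l}\omega_{kl}\,a^{(k)T}C_{kl}a^{(l)},\qquad Y_a=\sum_k\tau_kg_k^Ta^{(k)}.$$

For unit vectors, $\|uv^T-u'v'^T\|_F^2\le|u-u'|^2+|v-v'|^2$. Hence $E(Z_a-Z_b)^2\le E(Y_a-Y_b)^2$ for all tuples $a,b$. The Sudakov–Fernique inequality states that this comparison of increments of centered Gaussian processes implies the same comparison of expected suprema [16, Section 7.2]. Therefore

$$E\max_aZ_a\le E\max_aY_a\le\sqrt p\sum_k\tau_k\le\sqrt{2mp}.$$

The maximum is a 1-Lipschitz function of the independent entries of $C$. Its variance is at most one by the Gaussian Poincaré inequality [4, Chapter 3].

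Fix $\beta>0$. Choose a finite set of unit vectors $\omega$, independent of $p$, such that $|y|\le(1+\beta)\max_\omega\omega^Ty$ for every $y\in\mathbb R^{\binom m2}$. By Chebyshev's inequality and a union bound, the numerator in (11) is at most $(1+\beta)^4\,2mp$ with probability tending to one as $p\to\infty$. The denominator is $(1+o_P(1))\binom m2p^2$.

Thus $p$ times the ratio in (11) is at most $4/(m-1)+o_P(1)$. Fix a large $p$ and a suitable realization, and then take $\epsilon$ small. □
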